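\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\Lin}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Opt}{\operatorname{Opt}}

\begin{document}
\title[Optimal control sets for the damped NSV equations]{Small Targets with Optimal Control Sets of Almost Any Shape for the 3D Periodic Navier-Stokes-Voigt Equations with Damping Exponent $1<r<2$}
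\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study enstrophy tracking for the 3D Navier-Stokes-Voigt equations with damping $|u|^{r-1}u$ in a periodic domain. The fluid starts from rest, the control cost is positive, and the box constraints allow all uniformly small controls. For $r=1$ and $r\geq2$, a known global optimality condition gives a unique optimal control for every small target. We prove that this range cannot be enlarged. For each $1<r<2$, every non-empty compact subset of the control space is approximated in the Hausdorff distance, after a translation and a dilation, by the full set of global optimal controls of a target that is arbitrarily small in $C^\infty$. We also find arbitrarily small smooth targets with a circle of optimal controls, and stationary controls with arbitrarily small adjoint states that are not locally optimal. A small adjoint state $\varphi$ still bounds the optimality gap by $C\|\varphi\|^{2/(2-r)}$, and this exponent is sharp among bounds that are uniform in the control cost. The examples rest on the pressure that a vortex creates in the surrounding fluid at rest.
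\end{abstract}
\maketitle

\section{Introduction}
Tracking problems for nonlinear flows are not convex. One nevertheless expects a unique optimal force when the target is small, because the flow is then governed by an almost linear equation. We show that this expectation can fail for the damped Navier-Stokes-Voigt (NSV) system
\begin{equation}\label{nsv}
\textrm{(NSVD)}\ \left\{\begin{aligned}
&u_t-\mu\Delta u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p+\alpha u+\beta|u|^{r-1}u=U\quad\text{in }\Omega_T,\\
&\nabla\cdot u=0\quad\text{in }\Omega_T,\qquad u(\cdot,0)=0\quad\text{in }\Omega .
\end{aligned}\right.
\end{equation}
Here $\Omega=(\R/\mathrm L\mathbb Z)^3$, $\Omega_T=\Omega\times(0,T)$ and $r\geq1$, while $u$, $p$ and $U$ are the velocity, the pressure and the control. The coefficients $\mu,\nu,\alpha,\beta$ are positive.

The optimal control of the Navier-Stokes equations is a classical subject (see \cite{AT}, and \cite{TW} for second-order conditions). The undamped NSV equations were treated in \cite{AN}. For $\mu=0$, system \eqref{nsv} is the convective Brinkman-Forchheimer system, whose control has been studied in \cite{Mo} and, more recently, in \cite{KC,GM}. The control problem for \eqref{nsv} itself is due to Kumarasamy \cite{Ku}. In the spaces of Section \ref{S2}, and for a target $u_d\in L^2(0,T;\mathbb V)$, it reads
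\[
\textrm{(OCP)}\ \left\{\begin{aligned}
&\text{minimize }\ \frac\kappa2\int_{\Omega_T}|\nabla(u-u_d)|^2dxdt+\frac\lambda2\int_{\Omega_T}|U|^2dxdt\\
&\text{subject to \eqref{nsv} and }U\in\mathcal U_{ad}:=\{U\in L^2(0,T;\mathbb H):U_{\min}\leq U\leq U_{\max}\}.
\end{aligned}\right.
\]
We denote the set of its global optimal controls by $\Opt(u_d)$. Throughout, $\kappa,\lambda>0$ and the box allows all uniformly small controls (Assumption \ref{A}).

By \cite[Theorem 7.1]{Ku}, a stationary control is the unique global optimal control if its adjoint state $\varphi$ is small in $L^\infty(0,T;\mathbb V)$. The threshold does not involve $\lambda$. Uniqueness for small targets follows (see Theorem \ref{uniq}). That theorem covers $r=1$ and $r\geq2$, and leaves out the interval in between. It builds on a criterion of Ahmad Ali, Deckelnick and Hinze \cite{ADH1} for semilinear elliptic equations, whose extension \cite{ADH2} to $C^1$ nonlinearities also covers $|y|^{r-1}y$ for $r\geq2$. For $1<r<2$ the control-to-state map of \eqref{nsv} is still a $C^1$ diffeomorphism, so the omission might appear to be technical.

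Our results show that it is not. Let $1<r<2$, and fix all the other parameters. The first main result (Theorem \ref{main}) says that small targets have optimal sets of almost any shape. Given a non-empty compact set $\mathcal K\subset L^2(0,T;\mathbb H)$ and $\delta>0$, we find $c>0$ and, for all small $\eps>0$, a smooth target $u_d^\eps$ and a field $U_\eps$ such that
\[
\|u_d^\eps\|_{C^k}\leq C_k\eps\ \text{ for all }k,\qquad
d_{\mathrm H}\left(\frac{\Opt(u^\eps_d)-U_\eps}{c\,\eps^{r/(2-r)}},\ \mathcal K\right)\leq\delta ,
\]
where $d_{\mathrm H}$ is the Hausdorff distance. The shape is approximate, but the elements of $\Opt(u_d^\eps)$ are exact global minimizers. The box constraints are inactive at all of them.

The second main result (Theorem \ref{circle}) gives equally small targets that do not depend on $x_3$, although each of their optimal controls does. These targets have a circle of optimal controls. Hence (OCP) is uniquely solvable for all small targets \emph{if and only if} $r=1$ or $r\geq2$ (Corollary \ref{dich}).

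The third result (Theorem \ref{gap}) describes what is left of the global optimality condition for $1<r<2$. Smallness of $\varphi$ in any $C^k$ norm does not imply even local optimality. A stationary control with small $\varphi$ does miss the minimum by at most $C\|\varphi\|_{L^\infty(0,T;\mathbb V)}^{2/(2-r)}$, uniformly in $\lambda$, and no larger exponent works uniformly in $\lambda$.

Let us compare these statements with earlier examples. Pighin \cite{Pi} constructed targets with at least two global minimizers for semilinear elliptic problems. Christof and Hafemeyer \cite{CH} obtained more than one minimizer for every non-affine, weakly continuous control-to-state map, when a desired control may be chosen along with the desired state. These theorems neither make the target small nor prescribe the set of minimizers. A kink in the control-to-state map does produce non-uniqueness for small targets, as one sees by rescaling the scalar example $y=|u|$ in \cite[Remark 2.5]{CH}, but our map has no kink. Symmetry breaking has been observed numerically in a minimization problem for extreme events in Navier-Stokes flow \cite{SGMG}. We know of no earlier result that approximates arbitrary compact sets by the optimal sets of one fixed tracking problem.

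The mechanism comes from incompressibility. The damping force of an elliptic vortex is not divergence free, so it creates a pressure gradient in the surrounding fluid. To keep that fluid at rest, the control has to balance this gradient. The adjoint state is then non-zero on an open set where the velocity vanishes, which is where the damping fails to be twice differentiable. At the scale $\eps^{r/(2-r)}$, the resulting term of order $r$ in the cost is as strong as the quadratic part. We turn it into an arbitrary potential by placing small patches of constant velocity in the resting fluid.

This last step adapts several known ideas: Wiener's theorem on the span of translates \cite{Wi}, with the duality proof familiar from universal approximation \cite{Cy}, and an elementary case of the Lusin-type constructions of \cite{Al}. To make several wells exactly equally deep we use the Knaster-Kuratowski-Mazurkiewicz lemma \cite{KKM}, where \cite{Pi} uses bisection for two wells. Bounded domains are not treated here.

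The paper is arranged as follows. Section \ref{S2} contains notation and auxiliary lemmas, and Section \ref{S3} gives the basic facts on (OCP) with small targets. The vortex and the rescaled cost are studied in Section \ref{S4}. Arbitrary potentials are produced in Section \ref{S5} and are used in Section \ref{S6} to prove the first two main results. Section \ref{S7} returns to the global optimality condition.

\section{Function spaces and auxiliary lemmas}\label{S2}
\subsection{Periodic divergence free spaces}
As in \cite{Ku}, $\mathbb H$, $\mathbb V$ and $\mathbb H^2$ consist of the divergence free fields of zero mean in $L^2(\Omega)^3$, $H^1(\Omega)^3$ and $H^2(\Omega)^3$. Equation \eqref{nsv} is understood after applying the orthogonal projection $\mathbb P$ onto $\mathbb H$. We put $\mathsf A=-\Delta$, $\mathsf B(u)=\mathbb P(u\cdot\nabla)u$ and
\[
\X:=\{u\in H^1(0,T;\mathbb H^2):u(0)=0\},\qquad \Y:=L^2(0,T;\mathbb H).
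\]
The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ always refer to $L^2(\Omega_T)$, and we omit $dxdt$ in space-time integrals. By Sobolev embedding,
\begin{equation}\label{emb}
\X\hookrightarrow C^{1/2}(\overline{\Omega_T})^3 .
\end{equation}
In particular, weakly convergent sequences in $\X$ converge uniformly.

The operator $\Lin u:=(I+\mu\mathsf A)u_t+(\nu\mathsf A+\alpha)u$ is an isomorphism of $\X$ onto $\Y$, because $(I+\mu\mathsf A)^{-1}$ turns $\Lin u=U$ into a linear differential equation in $\mathbb H^2$ with a bounded coefficient. Thus
\[
\|w\|_*^2:=\kappa\|\nabla w\|^2+\lambda\|\Lin w\|^2
\]
defines an equivalent Hilbert norm on $\X$.

Let $\D$ be the space of smooth elements of $\X$ that vanish for $t$ near $0$ and near $T$. For $y\in\D$ set $\ell_y(w):=\kappa(\nabla y,\nabla w)$. Only $w=0$ is annihilated by all $\ell_y$. Since $\X$ is reflexive,
\begin{equation}\label{dense}
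\{\ell_y:y\in\D\}\ \text{ is dense in }\X'.
\end{equation}

We write $x=(x',x_3)$, and likewise $\zeta=(\zeta',\zeta_3)$ for $\zeta\in\R^3$. A field or a functional is called \emph{invariant} if it is unchanged by translations in $x_3$. These translations preserve $\|\cdot\|_*$.

\subsection{Properties of the damping term}
For $a,\zeta\in\R^3$ let
\[
f(\zeta):=|\zeta|^{r-1}\zeta,\qquad \rho(a,\zeta):=f(a+\zeta)-f(a)-f'(a)\zeta .
\]
Then $\rho(sa,s\zeta)=s^r\rho(a,\zeta)$ for $s>0$, and $\rho(0,\zeta)=f(\zeta)$ if $r>1$.

\begin{lemma}\label{rem}
Let $1<r<2$. With $C$ depending only on $r$,
\begin{gather}
|\rho(a,\zeta)|\leq C|\zeta|^r,\qquad |\rho(a,\zeta)|\leq C|a|^{r-2}|\zeta|^2\quad(a\neq0),\label{r1}\\
|\rho(a,\zeta)-\rho(a,\widehat\zeta)|\leq C(|\zeta|+|\widehat\zeta|)^{r-1}|\zeta-\widehat\zeta|.\label{r2}
\end{gather}
\end{lemma}
\begin{proof}
The map $f'$ is smooth away from $0$ and homogeneous of degree $r-1\in(0,1)$, so it is globally H\"older continuous with exponent $r-1$. Hence $|\partial_\zeta\rho(a,\zeta)|\leq C|\zeta|^{r-1}$, which gives \eqref{r2} and the first bound in \eqref{r1}. The second bound follows from the first if $|\zeta|\geq|a|/2$, and from Taylor's formula otherwise.
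\end{proof}

\begin{lemma}[Translates of the Damping]\label{wiener}
Let $1<r<2$, $g\in\R^3\setminus\{0\}$ and $\delta>0$, and let $W:\R^3\to\R$ be bounded and continuous. There are an affine function $l$ and finitely many $c_j\in\R$, $a_j\in\R^3$ such that
\[
\Big|W(\zeta)-l(\zeta)-\sum_jc_j\,g\cdot\rho(a_j,\zeta)\Big|\leq\delta(1+|\zeta|^2)\quad\text{for all }\zeta\in\R^3 .
\]
\end{lemma}
\begin{proof}
Put $F:=g\cdot f$. Consider the Banach space of continuous functions that are $o(|\zeta|^2)$ at infinity, with norm $\sup|W(\zeta)|/(1+|\zeta|^2)$. It contains the translates $F(a+\cdot)$, and these differ from $g\cdot\rho(a,\cdot)$ by affine functions. It is therefore enough to show that the translates span a dense subspace.

A continuous functional that annihilates them is a signed measure $\mathfrak m$ such that $\int(1+|\zeta|^2)d|\mathfrak m|<\infty$ and $\int F(a+\zeta)\,d\mathfrak m(\zeta)=0$ for all $a$. We have $F=(r+1)^{-1}g\cdot\nabla|\zeta|^{r+1}$. As $r+1$ is not an even integer, the Fourier transform of $|\zeta|^{r+1}$ equals a non-zero multiple of $|\xi|^{-r-4}$ away from the origin (see \cite[Chapter II]{GS}). Thus $\widehat F$ is smooth and has no zeros on $O:=\{\xi:g\cdot\xi\neq0\}$.

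If $\widehat\psi\in C_c^\infty(O)$, then $\psi=F*\phi$ for the Schwartz function $\phi$ with $\widehat\phi=\widehat\psi/\widehat F$. Fubini's theorem gives $\int\psi\,d\mathfrak m=0$. So the continuous function $\widehat{\mathfrak m}$ vanishes on the dense set $O$, and $\mathfrak m=0$. The Hahn-Banach theorem completes the proof.
\end{proof}

\subsection{Two further tools}
A \emph{cell} is a product of four open intervals contained in $(-\mathrm L/2,\mathrm L/2)^3\times(0,T)$. A \emph{tube} is obtained from a cell by replacing its $x_3$-interval with the whole circle.

\begin{lemma}[Fields with Prescribed Values]\label{lusin}
Let $K_1,\dots,K_n$ be disjoint cells, $a_1,\dots,a_n\in\R^3$ and $M,\eta>0$. There is $b\in\D$ such that, outside a set of measure at most $\eta$,
\[
b=a_j\ \text{ on }K_j,\qquad |b|=M\ \text{ on }\Omega_T\setminus\textstyle\bigcup_jK_j .
\]
The same holds for disjoint tubes, and then $b$ can be taken invariant.
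\end{lemma}
\begin{proof}
Add finitely many cells (or tubes) to obtain a partition of $\Omega_T$ up to a null set, and give the new ones the value $a_j=(M,0,0)$. For $a=(a^1,a^2,a^3)$, the field $\Pi_a(x):=(0,\,a^3x_1,\,a^1x_2-a^2x_1)$ does not depend on $x_3$ and has curl $a$. Choose $\chi_j\in C_c^\infty(K_j)$ equal to $1$ on an open subset of almost full measure, and invariant in the case of tubes. Then $b:=\sum_j\operatorname{curl}(\chi_j\Pi_{a_j})$ has the required properties.
\end{proof}

\begin{lemma}[Knaster-Kuratowski-Mazurkiewicz, \cite{KKM}]\label{kkm}
Let $\Sigma_1,\dots,\Sigma_N$ be closed subsets of the simplex $\Sigma:=\{\tau\in[0,1]^N:\sum_j\tau_j=1\}$. If every $\tau\in\Sigma$ belongs to some $\Sigma_j$ with $\tau_j>0$, then $\bigcap_j\Sigma_j\neq\emptyset$.
\end{lemma}

\section{The control problem with small targets}\label{S3}
In this section $r\geq1$ is arbitrary. The following assumption is in force in the whole paper.
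\begin{assumption}\label{A}
The domain is periodic, the initial velocity is zero, and $\mu,\nu,\alpha,\beta,\kappa,\lambda,T>0$. There is a constant $U_*>0$ such that $U_{\min}\leq-U_*$ and $U_{\max}\geq U_*$, componentwise and a.e.\ in $\Omega_T$.
\end{assumption}
The state equation is $\N(u)=U$, where
\[
\N:\X\to\Y,\qquad \N(u):=\Lin u+\mathsf B(u)+\beta\,\mathbb Pf(u).
\]
We quote the existence and uniqueness of strong solutions from \cite[Proposition 1 and Theorem 3.4]{Ku}: \emph{$\N$ is bijective, and $\N^{-1}$ maps bounded sets to bounded sets.} We may therefore regard the cost as a function of the state,
\[
J(u):=\frac\kappa2\|\nabla(u-u_d)\|^2+\frac\lambda2\|\N(u)\|^2 .
\]
The \emph{adjoint state} of $u\in\X$ is the solution $\varphi$ of
\begin{equation}\label{adj}
\mathcal E_u\varphi=\kappa\mathsf A(u-u_d),\qquad\varphi(T)=0,
\end{equation}
where
\[
\mathcal E_u\varphi:=-(I+\mu\mathsf A)\varphi_t+(\nu\mathsf A+\alpha)\varphi+\mathbb P\big[(\nabla u)^T\varphi-(u\cdot\nabla)\varphi+\beta f'(u)\varphi\big].
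\]

\begin{lemma}\label{basic}
The map $\N$ is a $C^1$ diffeomorphism and is weakly sequentially continuous. If $\|u\|_\X,\|\widehat u\|_\X\leq M$, then
\begin{equation}\label{lip}
\|u-\widehat u\|_\X\leq C_M\|\N(u)-\N(\widehat u)\|.
\end{equation}
If, in addition, $\mathbb E$ is $\mathbb V$ or $\mathbb H^2$ and $u_d\in L^2(0,T;\mathbb E)$, then \eqref{adj} has a unique solution in $H^1(0,T;\mathbb E)$, and
\begin{equation}\label{adjb}
\|\varphi\|_{L^\infty(0,T;\mathbb E)}\leq C_M\|u-u_d\|_{L^2(0,T;\mathbb E)} .
\end{equation}
\end{lemma}
\begin{proof}
Since $f\in C^1$, the embedding \eqref{emb} shows that $\N$ is $C^1$ and weakly sequentially continuous. The map $\mathsf B+\beta\mathbb Pf$ is Lipschitz from bounded subsets of $\mathbb H^2$ to $\mathbb H$, and $(I+\mu\mathsf A)^{-1}$ is bounded from $\mathbb H$ to $\mathbb H^2$. Apply the latter operator to the state equation. Gronwall's inequality in $\mathbb H^2$ gives \eqref{lip}.

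In the same way, the linearized equation becomes a linear differential equation in $\mathbb H^2$ with bounded coefficients, so $\N'(u)$ is an isomorphism. Finally, the bracket in $\mathcal E_u$ is bounded from $\mathbb V$ to $L^2(\Omega)^3$, uniformly in $t$. Hence \eqref{adj} is such an equation in $\mathbb E$, and \eqref{adjb} follows.
\end{proof}

Integration by parts gives
\begin{equation}\label{dual}
(\varphi,\N'(u)w)=\kappa(\nabla(u-u_d),\nabla w),\qquad w\in\X .
\end{equation}
So the gradient of $J\circ\N^{-1}$ at $U=\N(u)$ is $\varphi+\lambda U$.

\begin{definition}[Stationary Control]
A control $\widetilde U=\N(\widetilde u)\in\mathcal U_{ad}$ with adjoint state $\varphi$ is stationary if $(\varphi+\lambda\widetilde U,U-\widetilde U)\geq0$ for all $U\in\mathcal U_{ad}$.
\end{definition}

Every optimal control is stationary. Let $\widetilde u,w\in\X$, $\widetilde U=\N(\widetilde u)$ and $U=\N(\widetilde u+w)$, and let $\varphi$ be the adjoint state of $\widetilde u$. We have $\N'(\widetilde u)w=U-\widetilde U-\mathsf B(w)-\beta\mathbb P\rho(\widetilde u,w)$. Expanding the squares and using \eqref{dual}, we obtain the identity on which \cite{ADH1} and \cite[Section 7]{Ku} are based:
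\begin{equation}\label{id}
\begin{aligned}
J(\widetilde u+w)-J(\widetilde u)={}&\frac\kappa2\|\nabla w\|^2+\frac\lambda2\|U-\widetilde U\|^2+(\varphi+\lambda\widetilde U,U-\widetilde U)\\
&-\big(\varphi,\mathsf B(w)+\beta\rho(\widetilde u,w)\big).
\end{aligned}
\end{equation}
The embedding $\mathbb V\hookrightarrow L^4(\Omega)^3$ gives
\begin{equation}\label{tri}
|(\varphi,\mathsf B(w))|+\int_{\Omega_T}|\varphi||w|^2\leq C\|\varphi\|_{L^\infty(0,T;\mathbb V)}\|\nabla w\|^2 .
\end{equation}

\begin{proposition}\label{small}
The set $\Opt(u_d)$ is non-empty. If $\|\nabla u_d\|\leq1$, every optimal state satisfies $\|u\|_\X\leq C\|\nabla u_d\|$. If $\|u_d\|_{L^2(0,T;\mathbb H^2)}$ is small enough, the optimal states are exactly the minimizers of $J$ over all of $\X$, and their controls satisfy $\|U\|_{L^\infty}<U_*$.
\end{proposition}
\begin{proof}
The functional $J$ has bounded sublevel sets and is weakly sequentially lower semicontinuous. It therefore attains its minimum on $\X$ and on the weakly sequentially closed set $\N^{-1}(\mathcal U_{ad})$. In either case, $J(u)\leq J(0)$ gives $\lambda\|\N(u)\|^2\leq\kappa\|\nabla u_d\|^2$, and \eqref{lip} gives the bound on $u$.

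At a minimizer over $\X$ we have $U=-\varphi/\lambda$. By \eqref{adjb}, $\|U\|_{L^\infty}\leq C\|u_d\|_{L^2(0,T;\mathbb H^2)}<U_*$ for small targets. All minimizers over $\X$ are then admissible, so the two sets of minimizers coincide.
\end{proof}

The next statement is a consequence of \cite[Theorem 7.1]{Ku}. We include the short argument.

\begin{theorem}[Uniqueness for $r=1$ and $r\geq2$]\label{uniq}
Let $r=1$ or $r\geq2$. If $\|\nabla u_d\|$ is small enough, then (OCP) has exactly one optimal control.
\end{theorem}
\begin{proof}
Let $\widetilde u$ and $\widetilde u+w$ be optimal states. They are uniformly bounded by Proposition \ref{small}, and $f'$ is locally Lipschitz, so $|\rho(\widetilde u,w)|\leq C|w|^2$. By \eqref{adjb}, $\|\varphi\|_{L^\infty(0,T;\mathbb V)}\leq C\|\nabla u_d\|$. Now \eqref{id} and \eqref{tri} give $0\geq(\kappa/2-C\|\nabla u_d\|)\|\nabla w\|^2$, whence $w=0$.
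\end{proof}

\section{Stationary controls with a region at rest}\label{S4}
From now on $1<r<2$, except in Corollary \ref{dich}.

\subsection{An elliptic vortex}
Let $E(\sigma):=e^{-1/\sigma}$ for $\sigma>0$ and $E(\sigma):=0$ otherwise. Take $0<d<\mathrm L/8$ and times $0<t_0<\dots<t_{n+1}<T$. On the period cube centered at the origin, put $q:=x_1^2+4x_2^2$ and
\[
\chi:=E\big((q-d^2)(2d^2-q)\big),\quad \Xi:=(-4x_2,x_1,0),\quad
\theta(t):=\sum_{k=0}^n(-1)^kE\big((t-t_k)(t_{k+1}-t)\big).
\]
We call the invariant field $v:=\theta\chi\Xi$ a \emph{vortex}. The factor $\theta$ changes sign at $t_1,\dots,t_n$, and $\chi$ is supported in the interior of the disc $D:=\{|x'|\leq2d\}$. We write
\[
Z:=\{(x,t)\in\Omega_T:v(x,t)=0\},\qquad G:=\mathbb Pf(v).
\]
The set $Z$ contains all points with $x'\notin D$.

\begin{lemma}\label{vortex}
Every vortex has the following properties.
\begin{enumerate}
\item[(i)] $v\in\D$, the functions $f(v)$ and $f'(v)$ are smooth, and $|\Lin v|\leq C|v|^{2-r}$.
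\item[(ii)] $G=|\theta|^{r-1}\theta\,g(x')$, where $g$ is smooth and is non-zero on a dense subset of the complement of $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\nabla\cdot\Xi=0$ and $\Xi\cdot\nabla q=0$, and $v_0:=\chi\Xi$ is odd in $x'$. Hence $v\in\D$. The field $\Xi$ does not vanish on the support of $\chi$, and $E(\sigma)^m=E(\sigma/m)$ is smooth for each $m>0$. Therefore $f(v)=|\theta|^{r-1}\theta\chi^rf(\Xi)$ and $f'(v)=|\theta|^{r-1}\chi^{r-1}f'(\Xi)$ are smooth. Since $2-r<1$, every derivative of $E$ is bounded by a multiple of $E^{2-r}$. So every derivative of $v$ is bounded by a multiple of $|v|^{2-r}$.

(ii) The formula holds with $g:=\mathbb Pf(v_0)$. The field $f(v_0)$ is odd and so has zero mean. Thus $g=f(v_0)-\nabla p_0$, where $p_0(x')$ is smooth and periodic and $\Delta p_0=\nabla\cdot f(v_0)$. On the connected complement of $D$ in the two-dimensional torus, $g=-\nabla p_0$ is harmonic and hence analytic.

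Suppose that $g$ vanishes on a non-empty open subset of this complement. Then $p_0$ is constant outside $D$, and we may take the constant to be zero. Integration by parts over $D$ gives
\[
\int_Df(v_0)\cdot\nabla(x_1x_2)\,dx'=-\int_Dx_1x_2\,\Delta p_0\,dx'=-\int_Dp_0\,\Delta(x_1x_2)\,dx'=0 .
\]
On the other hand, in the coordinates $x_1=\sqrt q\cos\phi$, $x_2=\frac12\sqrt q\sin\phi$, the first integral equals
\[
\frac14\int_0^\infty\chi^rq^{\frac{r+1}2}dq\int_0^{2\pi}\Big(\frac{5-3\cos2\phi}2\Big)^{\frac{r-1}2}\cos2\phi\,d\phi .
\]
This is negative, because $\cos2\phi$ has zero mean and the factor before it is a strictly decreasing function of $\cos2\phi$. This contradiction proves (ii).
\end{proof}

For $0<\eps\leq1$, define a control and a target by
\begin{equation}\label{base}
\overline U_\eps:=\N(\eps v)=\eps\Lin v+\eps^2\mathsf B(v)+\beta\eps^rG,\qquad
\overline u_d^{\,\eps}:=\eps v+\frac\lambda\kappa\mathsf A^{-1}\mathcal E_{\eps v}\overline U_\eps .
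\end{equation}
By Lemma \ref{vortex}(i), each is a finite sum of fixed elements of $\D$ multiplied by powers $\eps^m$ with $m\geq1$. Both are therefore $O(\eps)$ in every $C^k$ norm. For the target $\overline u_d^{\,\eps}$, the adjoint state of $\eps v$ is $-\lambda\overline U_\eps$. So $\overline U_\eps$ is stationary for small $\eps$, and \eqref{id} becomes
\begin{equation}\label{id2}
\begin{aligned}
J(\eps v+w)-J(\eps v)={}&\frac\kappa2\|\nabla w\|^2+\frac\lambda2\|\N(\eps v+w)-\N(\eps v)\|^2\\
&+\lambda\big(\overline U_\eps,\mathsf B(w)+\beta\rho(\eps v,w)\big).
\end{aligned}
\end{equation}

\subsection{The rescaled cost functional}
Fix $\gamma>0$ and put
\begin{equation}\label{scale}
s:=(\lambda\beta^2/\gamma)^{1/(2-r)}\,\eps^{r/(2-r)} .
\end{equation}
Since $r>1$, we have $s/\eps\to0$ as $\eps\to0$. With $J$ taken for the target $\overline u_d^{\,\eps}$, let
\[
I_\eps(w):=\frac{J(\eps v+sw)-J(\eps v)}{s^2},\qquad I(w):=\frac12\|w\|_*^2+\gamma\int_ZG\cdot f(w).
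\]

\begin{proposition}\label{limit}
For every $M>0$,
\[
\lim_{\eps\to0}\ \sup\left\{\frac{|I_\eps(w)-I(w)|}{1+\|w\|_*^2}\ :\ w\in\X,\ s\|w\|_*\leq M\eps\right\}=0 .
\]
\end{proposition}
\begin{proof}
If $u$ and $\widehat u$ are $O(\eps)$ in $\X$, then \eqref{emb} and $|f'(\zeta)|\leq r|\zeta|^{r-1}$ give
\begin{equation}\label{lin}
\|\N(u)-\N(\widehat u)-\Lin(u-\widehat u)\|\leq C\eps^{r-1}\|u-\widehat u\|_* .
\end{equation}
Replace $w$ by $sw$ in \eqref{id2} and divide by $s^2$. By \eqref{lin}, the first two terms give $\frac12\|w\|_*^2$ with an error of at most $C\eps^{r-1}\|w\|_*^2$. Also $|(\overline U_\eps,\mathsf B(w))|\leq C\eps\|w\|_*^2$.

It remains to consider $\lambda\beta s^{-2}(\overline U_\eps,\rho(\eps v,sw))$, which we split according to \eqref{base}. By Lemma \ref{vortex}(i), \eqref{r1} and \eqref{scale},
\begin{align*}
s^{-2}|(\eps\Lin v,\rho(\eps v,sw))|&\leq C\eps\int_{\{v\neq0\}}|v|^{2-r}|\eps v|^{r-2}|w|^2\leq C\eps^{r-1}\|w\|_*^2,\\
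s^{-2}|(\eps^2\mathsf B(v),\rho(\eps v,sw))|&\leq C\eps^2s^{r-2}\|w\|_*^r\leq C\eps^{2-r}\|w\|_*^r .
\end{align*}
By homogeneity and \eqref{scale}, the third part is exactly $\gamma\int_{\Omega_T}G\cdot\rho(\eps v/s,w)$. On $Z$ the integrand equals $G\cdot f(w)$. By \eqref{r1} and \eqref{emb}, the integral over the rest of $\Omega_T$ is bounded in modulus by
\[
C(1+\|w\|_*^2)\int_{\{v\neq0\}}\min\big\{1,(\eps|v|/s)^{r-2}\big\}.
\]
The last integral tends to zero by dominated convergence.
\end{proof}

\begin{remark}
Outside the disc $D$, the field $G$ is a pressure gradient. If the projection $\mathbb P$ were absent, $G$ would vanish on $Z$ and the limit $I$ would be strictly convex.
\end{remark}

\section{Approximation of arbitrary potentials}\label{S5}
Let $W:\overline{\Omega_T}\times\R^3\to\R$ be bounded and Lipschitz continuous. We write $\mathbf x=(x,t)$ and
\[
\Phi(z):=\int_{\Omega_T}W(\mathbf x,z(\mathbf x)),\qquad z\in\X .
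\]
We first show that, after a shift of its argument, the non-quadratic part of $I$ can imitate $\Phi$ up to an affine functional.

\begin{proposition}\label{pot}
For each $\delta>0$ there are a vortex $v$, a number $\gamma>0$, a field $b\in\D$ and a continuous affine functional $l$ on $\X$ such that
\[
\Big|\Phi(z)-l(z)-\gamma\int_ZG\cdot\rho(b,z)\Big|\leq\delta(1+\|z\|_*^2)\quad\text{for all }z\in\X .
\]
If $W$ does not depend on $x_3$, then $b$ and $l$ can be taken invariant.
\end{proposition}
\begin{proof}
We make five successive approximations, each with an error of at most $\frac\delta5(1+\|z\|_*^2)$. The choices in each step are made after those of the preceding steps.

\emph{Step 1: Riemann sum.} Divide $\Omega_T$ by a uniform grid into cells $Q_i$ of diameter $h$. By \eqref{emb}, for any points $\mathbf x_i\in Q_i$,
\[
\Big|\Phi(z)-\sum_i|Q_i|\,W(\mathbf x_i,z(\mathbf x_i))\Big|\leq C(h+h^{1/2}\|z\|_*).
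\]
Fix $h$ small. Choose a vortex for which $t_1,\dots,t_n$ are the midpoints of the time intervals of the grid, with $d$ so small that $D$ contains the $x'$-projection of no cell. By Lemma \ref{vortex}(ii), we can take each $\mathbf x_i$ with $x'\notin D$, with $g(x')\neq0$, and with its time among $t_1,\dots,t_n$.

\emph{Step 2: Translates.} Apply Lemma \ref{wiener} to each function $|Q_i|W(\mathbf x_i,\cdot)$, using the value of $g$ at $\mathbf x_i$. Up to a continuous affine functional and the allowed error, the Riemann sum becomes a finite sum
\[
\sum_jc_j\,g(\mathbf x_j)\cdot\rho(a_j,z(\mathbf x_j)),\qquad c_j\neq0 .
\]
The points have been relabeled and may be repeated.

\emph{Step 3: Positive weights.} The function $\theta$ changes sign at the time of each $\mathbf x_j$. Move these points in time by at most $h_1$, so that their times become distinct and $\theta$ has the sign of $c_j$ at $\mathbf x_j$. By \eqref{r2} and \eqref{emb}, the error is at most $Ch_1^{1/2}\|z\|_*^r$. Fix $h_1$ small. Since $G=|\theta|^{r-1}\theta g$, the new sum has the form
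\begin{equation}\label{sum}
\sum_jm_j\,G(\mathbf x_j)\cdot\rho(a_j,z(\mathbf x_j)),\qquad m_j>0 .
\end{equation}

\emph{Step 4: Patches.} Let $K_j$ be the four-dimensional cube with center $\mathbf x_j$ and volume $m_j/\gamma$. For large $\gamma$ these cubes are disjoint cells contained in $Z$. If $h_2\leq1$ bounds their diameters, then by Lemma \ref{rem} and \eqref{emb} the sum \eqref{sum} differs from
\begin{equation}\label{sum2}
\gamma\sum_j\int_{K_j}G\cdot\rho(a_j,z)
\end{equation}
by at most $Ch_2^{1/2}\|z\|_*^r$, with $C$ independent of $\gamma$. Fix $\gamma$ large.

\emph{Step 5: The field $b$.} Take $b$ from Lemma \ref{lusin}. We use the first bound in \eqref{r1} on the exceptional set, and the second on the remainder of $Z\setminus\bigcup_jK_j$. This shows that \eqref{sum2} differs from $\gamma\int_ZG\cdot\rho(b,z)$ by at most
\[
C\gamma\big(\eta\|z\|_*^r+M^{r-2}\|z\|_*^2\big).
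\]
No bound on $b$ is needed on the exceptional set. Taking $\eta$ small and $M$ large proves the first assertion.

Suppose now that $W$ does not depend on $x_3$. Apply the estimate obtained after Step 3 to all $x_3$-translates of $z$, and average. The functional $\Phi$ and the error bound are unchanged, and the affine functional becomes invariant. Since $G$ is invariant, the $j$-th term of \eqref{sum} becomes $m_j$ times the mean of $G\cdot\rho(a_j,z)$ over the $x_3$-circle through $\mathbf x_j$. These circles are disjoint, because their times are distinct. In Step 4 we surround them with tubes of volume $m_j/\gamma$ and cubic cross-section, and let $h_2$ bound the diameters of the cross-sections. Step 5 then gives an invariant $b$.
\end{proof}

The affine functional can be absorbed into the target. This links (OCP) to the minimization of
\[
\Psi_y(z):=\frac12\|z\|_*^2+\Phi(z)-\ell_y(z),\qquad y\in\D .
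\]

\begin{theorem}[Realization of Potentials]\label{real}
Let $1<r<2$, let $W$ be bounded and Lipschitz, and let $\delta>0$. Let $\mathcal B$ be the convex hull of finitely many elements of $\D$. There are a vortex $v$, a number $\gamma>0$ and fields $b,y_0\in\D$ with the following property. For all sufficiently small $\eps$ and all $y\in\mathcal B$, every optimal state for the target
\begin{equation}\label{target}
u_d=\overline u_d^{\,\eps}+s(y_0+y),
\end{equation}
with $s$ given by \eqref{scale}, has the form
\[
u=\eps v+s(b+z),\qquad\Psi_y(z)\leq\inf_\X\Psi_y+\delta .
\]
If $W$ does not depend on $x_3$, then $b$ and $y_0$ can be taken invariant.
\end{theorem}
\begin{proof}
There is $C_0>0$ such that $\Psi_y(z)\geq\frac14\|z\|_*^2-C_0$ and $\Psi_y(0)\leq C_0$ for all $y\in\mathcal B$. Put
\[
R^2:=8(2C_0+1),\qquad\delta_1:=\min\Big\{\frac18,\frac\delta{2(1+R^2)}\Big\}.
\]
The infimum of $\Psi_y$ may be taken over the ball $\|z\|_*\leq R$.

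Apply Proposition \ref{pot} with $\delta_1/3$. Since $f(b+z)=f(b)+f'(b)z+\rho(b,z)$, there are $c_0\in\R$ and $l_1\in\X'$ such that
\[
\Big|I(b+z)-c_0-l_1(z)-\frac12\|z\|_*^2-\Phi(z)\Big|\leq\frac{\delta_1}3(1+\|z\|_*^2).
\]
By \eqref{dense}, choose $y_0\in\D$ with $|l_1(z)-\ell_{y_0}(z)|\leq\frac{\delta_1}3\|z\|_*$. In the invariant case $l_1$ is invariant, and we replace $y_0$ by its average in $x_3$, which keeps this bound.

For the target \eqref{target}, the function $z\mapsto s^{-2}J(\eps v+s(b+z))$ differs by a constant from
\[
\Psi_y^\eps(z):=I_\eps(b+z)-\ell_{y_0+y}(z)-c_0 .
\]
The targets \eqref{target} are $O(\eps)$ in every $C^k$ norm, uniformly in $y\in\mathcal B$. By Proposition \ref{small}, for small $\eps$ an optimal state corresponds to a minimizer $z$ of $\Psi^\eps_y$ over $\X$, and
\begin{equation}\label{range}
s\|b+z\|_*\leq M\eps
\end{equation}
with $M$ independent of $\eps$ and $y$. As $s/\eps\to0$, the whole ball $\|z\|_*\leq R$ also satisfies \eqref{range} for small $\eps$. By Proposition \ref{limit}, for small $\eps$ we have
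\[
|\Psi_y^\eps(z)-\Psi_y(z)|\leq\delta_1(1+\|z\|_*^2)
\]
for all $y\in\mathcal B$ and all $z$ that satisfy \eqref{range}.

For a minimizer $z$, the inequality $\Psi^\eps_y(z)\leq\Psi^\eps_y(0)$ now gives $\frac18\|z\|_*^2\leq2C_0+\frac14$, so $\|z\|_*\leq R$. Comparing $z$ with the other points of this ball, we conclude that $\Psi_y(z)\leq\inf\Psi_y+2\delta_1(1+R^2)\leq\inf\Psi_y+\delta$.
\end{proof}

\section{Sets of global optimal controls}\label{S6}
\subsection{Optimal sets of prescribed shape}
\begin{theorem}[Approximation of Compact Sets]\label{main}
Let Assumption \ref{A} hold and let $1<r<2$. Let $\mathcal K\subset L^2(0,T;\mathbb H)$ be non-empty and compact, and let $\delta>0$. There are constants $c>0$ and $C_k$, $k\geq0$, with the following property. For every sufficiently small $\eps>0$ there exist $u_d^\eps\in\D$ and $U_\eps\in L^2(0,T;\mathbb H)$ such that $\|u_d^\eps\|_{C^k(\overline{\Omega_T})}\leq C_k\eps$ for all $k$, and
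\[
d_{\mathrm H}\left(\frac{\Opt(u_d^\eps)-U_\eps}{c\,\eps^{r/(2-r)}},\ \mathcal K\right)\leq\delta .
\]
Here $d_{\mathrm H}$ is the Hausdorff distance in $L^2(0,T;\mathbb H)$. The box constraints are inactive at every element of $\Opt(u_d^\eps)$.
\end{theorem}
\begin{proof}
\emph{Step 1: Choice of the wells.} The operator $\Lin$ is an isomorphism, and smooth fields are dense in the infinite-dimensional space $\X$. So there are smooth, linearly independent $z_1,\dots,z_N\in\X$ with
\begin{equation}\label{net}
d_{\mathrm H}\big(\{\Lin z_1,\dots,\Lin z_N\},\mathcal K\big)<\delta/3 .
\end{equation}
Both properties persist under small perturbations. With $\omega=2\pi/\mathrm L$, consider the six-dimensional space of fields
\[
t\,\big(c_1\cos\omega x_2+c_2\sin\omega x_2,\ c_3\cos\omega x_3+c_4\sin\omega x_3,\ c_5\cos\omega x_1+c_6\sin\omega x_1\big).
\]
It lies in $\X$, and its values fill $\R^3$ at every point of $\Omega_T$. By the parametric transversality theorem \cite[Chapter 2]{GP}, we can add a small field of this kind to each $z_j$ so that $0$ is a regular value of every difference $z_j-z_k$, $j\neq k$, on $\Omega_T$.

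The zero sets of these differences are closed submanifolds of codimension three. Removing them one after another does not disconnect $\Omega_T$. Hence the open set $\mathcal G$ on which $z_1,\dots,z_N$ take distinct values is connected and dense. Consequently, for continuous $z$,
\begin{equation}\label{select}
z(\mathbf x)\in\{z_1(\mathbf x),\dots,z_N(\mathbf x)\}\ \text{ for all }\mathbf x\quad\Longrightarrow\quad z=z_j\ \text{ for some }j .
\end{equation}
Indeed, the sets $\{z=z_j\}\cap\mathcal G$ are disjoint, are closed in $\mathcal G$, and cover $\mathcal G$.

\emph{Step 2: The model problem.} By \eqref{dense} and linear independence, the linear map $y\mapsto(\ell_y(z_k))_k$ sends $\D$ onto $\R^N$. Choose $y_j\in\D$ with $\ell_{y_j}(z_k)=\delta_{jk}$. For $\tau\in\Sigma$ and $n\in\mathbb N$ put
\[
y(\tau):=\sum_{j=1}^N\Big(\tau_j+\frac12\|z_j\|_*^2\Big)y_j,\qquad W_n(\mathbf x,\zeta):=n\min\Big\{1,\min_j|\zeta-z_j(\mathbf x)|\Big\}.
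\]
Let $\Psi_{n,\tau}$ be the functional $\Psi_{y(\tau)}$ with potential $W_n$. Then $\Psi_{n,\tau}(z_j)=-\tau_j$. Set $\sigma:=\sqrt\lambda\,\delta/3$. We claim that there is $n$ such that, for all $\tau\in\Sigma$ and $z\in\X$,
\begin{equation}\label{claim}
\Psi_{n,\tau}(z)\leq\inf\Psi_{n,\tau}+\frac1n\quad\Longrightarrow\quad\|z-z_j\|_*\leq\sigma\ \text{ for some $j$ with }\tau_j>0 .
\end{equation}

Otherwise there is a counterexample $(\tau^n,z^n)$ for every $n$, and
\begin{equation}\label{upper}
\Psi_{n,\tau^n}(z^n)\leq-\max_k\tau^n_k+\frac1n .
\end{equation}
It follows that $z^n$ is bounded in $\X$ and that $\int_{\Omega_T}W_1(\mathbf x,z^n)\leq C/n$. Along a subsequence, $\tau^n\to\tau$, and $z^n\to z$ weakly in $\X$ and uniformly. Then $W_1(\mathbf x,z(\mathbf x))=0$ everywhere, so $z=z_j$ for some $j$ by \eqref{select}. Dropping the non-negative potential in \eqref{upper}, we get
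\[
\limsup\frac12\|z^n\|_*^2\leq\frac12\|z_j\|_*^2+\tau_j-\max_k\tau_k .
\]
The norm is weakly lower semicontinuous, so $\tau_j=\max_k\tau_k\geq1/N$ and $\|z^n\|_*\to\|z_j\|_*$. Thus $z^n\to z_j$ strongly, and $\tau^n_j>0$ for large $n$. This contradiction proves the claim.

\emph{Step 3: Equalizing the wells.} Fix $n$ as in \eqref{claim}. Apply Theorem \ref{real} to $W_n$ and $\mathcal B=y(\Sigma)$, with tolerance $1/n$, and fix a small $\eps$. Let $J_\tau$ be the cost for the target $\overline u_d^{\,\eps}+s(y_0+y(\tau))$. Define
\[
B_j:=\{\eps v+s(b+z):\|z-z_j\|_*\leq\sigma\},
\]
and let $\Sigma_j$ be the set of $\tau\in\Sigma$ for which $B_j$ contains an optimal state. By \eqref{claim}, each optimal state for the parameter $\tau$ lies in some $B_j$ with $\tau_j>0$. Since optimal states exist, the covering condition of Lemma \ref{kkm} holds.

The sets $\Sigma_j$ are closed. Indeed, let $\tau^i\to\tau$, with optimal states $u^i\in B_j$. A subsequence converges weakly to some $u\in B_j$. By Proposition \ref{small}, $u^i$ minimizes $J_{\tau^i}$ over $\X$, so
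\[
J_\tau(u)\leq\liminf J_{\tau^i}(u^i)\leq\lim J_{\tau^i}(\widehat u)=J_\tau(\widehat u)\quad\text{for all }\widehat u\in\X .
\]
By the same proposition, $u$ is an optimal state.

Lemma \ref{kkm} now gives $\tau\in\bigcap_j\Sigma_j$. Let $u_d^\eps$ be the corresponding target. All its optimal states lie in $\bigcup_jB_j$, and each $B_j$ contains at least one of them.

\emph{Step 4: Passage to the controls.} Put $U_\eps:=\N(\eps v+sb)$. If $u=\eps v+s(b+z)\in B_j$, then \eqref{lin} gives
\[
\Big\|\frac{\N(u)-U_\eps}s-\Lin z_j\Big\|\leq\|\Lin(z-z_j)\|+C\eps^{r-1}\|z\|_*\leq\frac\delta3+C\eps^{r-1}.
\]
Together with Step 3, \eqref{net} and \eqref{scale}, this proves the Hausdorff estimate for small $\eps$. The $C^k$ bounds follow from \eqref{base} and \eqref{target}, and the constraints are inactive by Proposition \ref{small}.
\end{proof}

\begin{remark}
Take for $\mathcal K$ the vertices of an $N$-dimensional simplex, and let $\delta$ be small. Then, for each $N$, every $C^\infty$ neighborhood of zero contains a target with $N+1$ affinely independent global optimal controls.
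\end{remark}

\subsection{A continuum of optimal controls}
\begin{theorem}[Symmetry Breaking]\label{circle}
Let Assumption \ref{A} hold and let $1<r<2$. For every sufficiently small $\eps>0$ there is a target $u^\eps_d\in\D$, independent of $x_3$ and with $\|u_d^\eps\|_{C^k(\overline{\Omega_T})}\leq C_k\eps$ for all $k$, none of whose optimal controls is independent of $x_3$. In particular, $\Opt(u^\eps_d)$ contains a set homeomorphic to a circle.
\end{theorem}
\begin{proof}
Let $W_n(x,t,\zeta):=n\max\{0,t-|\zeta'|\}$, and let $\Psi_n$ be the functional $\Psi_y$ with this potential and $y=0$. The potential vanishes along the helical field
\[
z^*:=t\,(\cos\omega x_3,\ \sin\omega x_3,\ 0)\in\X .
\]
Hence $\inf\Psi_n\leq\frac12\|z^*\|_*^2$ for all $n$.

We claim that, for some $n$, no invariant $z$ satisfies $\Psi_n(z)\leq\inf\Psi_n+1$. Otherwise such fields $z^n$ exist for all $n$ and are bounded in $\X$. A weak limit point $z$ is invariant and, by uniform convergence, satisfies $|z'(x,t)|\geq t$ on $\overline{\Omega_T}$. But $z'(\cdot,T)$ is a divergence free field of zero mean on the two-dimensional torus. It equals $(-\partial_2\psi,\partial_1\psi)$ for a periodic $\psi\in H^3\subset C^1$, and so it vanishes at a maximum point of $\psi$. This contradiction proves the claim.

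Apply the invariant case of Theorem \ref{real} to this $W_n$, with $\mathcal B=\{0\}$ and $\delta=1$. The target \eqref{target} and the field $\eps v+sb$ are invariant, so no optimal state is invariant. Since $\N$ is injective and commutes with translations, no optimal control is invariant either.

By Proposition \ref{small}, the optimal states are the minimizers of the invariant functional $J$ over $\X$. Thus all $x_3$-translates of an optimal control are optimal. The translations that fix this control form a proper closed subgroup of the circle, which is finite. Its orbit is therefore homeomorphic to a circle.
\end{proof}

\begin{corollary}\label{dich}
Under Assumption \ref{A}, the following are equivalent for $r\in[1,\infty)$.
\begin{enumerate}
\item[(i)] $r=1$ or $r\geq2$.
\item[(ii)] The optimal control is unique for all targets near $0$ in $L^2(0,T;\mathbb V)$.
\item[(iii)] For some $k$, the set $\Opt(u_d)$ is at most countable for all $u_d\in\D$ with sufficiently small $C^k$ norm.
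\end{enumerate}
\end{corollary}
\begin{proof}
Theorem \ref{uniq} shows that (i) implies (ii), and (ii) clearly implies (iii). By Theorem \ref{circle}, (iii) fails for $1<r<2$.
\end{proof}

\section{Limits of the global optimality condition}\label{S7}
Finally, we determine how much a small adjoint state says about a stationary control in the range left out by \cite[Theorem 7.1]{Ku}. Let $J_{\min}$ denote the optimal value of (OCP).

\begin{theorem}[Sharp Optimality Gap]\label{gap}
Let Assumption \ref{A} hold and let $1<r<2$.
\begin{enumerate}
\item[(i)] There are $\eta_0,C>0$, independent of $\lambda$ and $u_d$, with the following property. If a stationary control has state $\widetilde u$ and adjoint state $\varphi$, and $\eta:=\|\varphi\|_{L^\infty(0,T;\mathbb V)}\leq\eta_0$, then
\[
J(\widetilde u)-J_{\min}\leq C\eta^{2/(2-r)} .
\]
\item[(ii)] Fix $\lambda>0$ and a vortex. For all small $\eps$, the control $\overline U_\eps$ of \eqref{base} is stationary for the target $\overline u_d^{\,\eps}$, and its adjoint state is $O(\eps)$ in every $C^k$ norm. It is not a local minimizer, even with respect to the $L^\infty$ norm.
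\item[(iii)] Fix a vortex and a small $\eps$, and let $\lambda\to0$ in \eqref{base}. Then $\eta\to0$ and $J(\eps v)-J_{\min}\geq c\,\eta^{2/(2-r)}>0$, with $c$ independent of $\lambda$. So the exponent in (i) cannot be increased.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\widetilde u+w$ be an optimal state. By \eqref{r1}, H\"older's inequality and $\mathbb V\hookrightarrow L^{2r}(\Omega)^3$, we have $|(\varphi,\rho(\widetilde u,w))|\leq C\eta\|\nabla w\|^r$. For small $\eta_0$, stationarity, \eqref{id} and \eqref{tri} give
\[
J_{\min}-J(\widetilde u)\geq\frac\kappa4\|\nabla w\|^2-C\eta\|\nabla w\|^r\geq-C\eta^{2/(2-r)} .
\]

(ii) By Section \ref{S4}, only the last sentence needs proof. By Lemma \ref{vortex}(ii), there is a cell $K\subset\{x'\notin D\}$ on which $G$ has no zeros. We claim that $(G,f(w))\neq0$ for some $w\in\D$ supported in $K$.

Suppose not. Differentiating, we find $(G,f'(b)z)=0$, and hence $(G,\rho(b,z))=0$, for all $b,z\in\D$ supported in $K$. Let $K_1\subset K$ be a cell. The construction of Lemma \ref{lusin}, carried out inside $K$, gives such a field $b$ with $b=0$ on $K_1$ and $|b|=M$ on $K\setminus K_1$, outside a set of arbitrarily small measure. Let this measure tend to zero and $M\to\infty$. By \eqref{r1}, $\int_{K_1}G\cdot f(z)=0$. As $K_1$ is arbitrary, $G\cdot f(z)=0$ on $K$. This is impossible, because $z$ can be chosen to equal $G$ at a given point of $K$.

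Since $f$ is odd, we may fix $w$ with $(G,f(w))<0$. On $K$ we have $\overline U_\eps=\beta\eps^rG+\eps^2\mathsf B(v)$. For all $\eps$ below a threshold that does not depend on $\lambda$, it follows that
\[
c_\eps:=-\beta(\overline U_\eps,f(w))>0,\qquad\|\overline U_\eps\|_{L^\infty}<U_* .
\]
The supports of $v$ and $w$ are disjoint. Hence, for $0<\sigma\leq1$,
\[
\N(\eps v+\sigma w)=\overline U_\eps+\N(\sigma w),\qquad\rho(\eps v,\sigma w)=\sigma^rf(w).
\]
Moreover $\|\N(\sigma w)\|_{L^\infty}\leq C\sigma$, because $f(w)\in C^1$ and $\mathbb P$ is bounded on $W^{1,4}(\Omega)^3\hookrightarrow L^\infty(\Omega)^3$. So the perturbed controls are admissible for small $\sigma$ and tend to $\overline U_\eps$ uniformly. By \eqref{id2},
\begin{equation}\label{drop}
J(\eps v+\sigma w)-J(\eps v)\leq C_1(1+\lambda)\sigma^2-c_\eps\lambda\sigma^r,
\end{equation}
with $C_1$ independent of $\lambda$ and $\sigma$. The right-hand side is negative for small $\sigma$, which proves (ii).

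(iii) The control $\overline U_\eps\neq0$ does not depend on $\lambda$, and $\eta=\lambda\|\overline U_\eps\|_{L^\infty(0,T;\mathbb V)}$. For small $\lambda\leq1$, take $\sigma:=(c_\eps\lambda/(4C_1))^{1/(2-r)}$ in \eqref{drop}. The perturbed control is admissible, and
\[
J(\eps v)-J_{\min}\geq2C_1\sigma^2=c\,\eta^{2/(2-r)} .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} F. Abergel and R. Temam, On some control problems in fluid mechanics, \emph{Theor. Comput. Fluid Dyn.}, \textbf{1} (1990), 303--325.

\bibitem{ADH1} A. Ahmad Ali, K. Deckelnick and M. Hinze, Global minima for semilinear optimal control problems, \emph{Comput. Optim. Appl.}, \textbf{65} (2016), 261--288.

\bibitem{ADH2} A. Ahmad Ali, K. Deckelnick and M. Hinze, Sufficient conditions for unique global solutions in optimal control of semilinear equations with $C^1$-nonlinearity, arXiv:1902.09639.

\bibitem{Al} G. Alberti, A Lusin type theorem for gradients, \emph{J. Funct. Anal.}, \textbf{100} (1991), 110--118.

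\bibitem{AN} C. T. Anh and T. M. Nguyet, Optimal control of the instationary three dimensional Navier-Stokes-Voigt equations, \emph{Numer. Funct. Anal. Optim.}, \textbf{37} (2016), 415--439.

\bibitem{CH} C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, \emph{Math. Control Relat. Fields}, \textbf{12} (2022), 421--431; arXiv:2007.08250.

\bibitem{Cy} G. Cybenko, Approximation by superpositions of a sigmoidal function, \emph{Math. Control Signals Systems}, \textbf{2} (1989), 303--314.

\bibitem{GM} S. Gautam and M. T. Mohan, A verification theorem for an optimal control problem governed by the convective Brinkman-Forchheimer equations, arXiv:2606.27312.

\bibitem{GS} I. M. Gel'fand and G. E. Shilov, \emph{Generalized Functions, Vol. 1}, Academic Press, New York, 1964.

\bibitem{GP} V. Guillemin and A. Pollack, \emph{Differential Topology}, Prentice-Hall, Englewood Cliffs, 1974.

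\bibitem{KC} K. Kinra and F. Cipriano, Optimal control problem associated with three-dimensional critical convective Brinkman-Forchheimer equations, arXiv:2601.15242.

\bibitem{KKM} B. Knaster, C. Kuratowski and S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe, \emph{Fund. Math.}, \textbf{14} (1929), 132--137.

\bibitem{Ku} S. Kumarasamy, Optimal control of the 3D damped Navier-Stokes-Voigt equations with control constraints, arXiv preprint, June 2022.

\bibitem{Mo} M. T. Mohan, Optimal control problems governed by two dimensional convective Brinkman-Forchheimer equations, \emph{Evol. Equ. Control Theory}, \textbf{11} (2022), 649--679.

\bibitem{Pi} D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, \emph{J. Eur. Math. Soc.}, \textbf{25} (2023), 2127--2162; arXiv:2002.04485.

\bibitem{SGMG} T. Schorlepp, T. Grafke, S. May and R. Grauer, Spontaneous symmetry breaking for extreme vorticity and strain in the 3D Navier-Stokes equations, arXiv:2107.06153.

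\bibitem{TW} F. Tr\"oltzsch and D. Wachsmuth, Second-order sufficient optimality conditions for the optimal control of Navier-Stokes equations, \emph{ESAIM Control Optim. Calc. Var.}, \textbf{12} (2006), 93--119.

\bibitem{Wi} N. Wiener, Tauberian theorems, \emph{Ann. of Math.}, \textbf{33} (1932), 1--100.

\end{thebibliography}
\end{document}
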